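# Trigonometric regression with arbitrary frequencies from a linear number of uniform random samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression on the span of $E$ trigonometric monomials with arbitrary integer frequencies, in any dimension, from $N$ independent and uniformly distributed inputs. The standard guarantees at the optimal noise level require $N$ of order $E\log E$. We prove that $N\ge CE$ suffices, with an absolute constant $C$. The main result is a polynomial tail bound for the leverage of a new input, uniform over all frequency sets. It implies that unregularized least squares has expected squared error of order $\sigma^2E/N$ when the model is well specified and the noise has finite variance $\sigma^2$. For an arbitrary square-integrable regression function and any regularization parameter, we obtain an analogous sample error bound in $\mathscr L^p$, with $p$ slightly below 2. The same bound holds in $\mathscr L^2$ for a median of three estimates. The constants are large and are not optimized.

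## I. INTRODUCTION

Models spanned by finitely many sines and cosines are an inexpensive substitute for kernel methods [2]. Scampicchio, Arcari and Zeilinger [1] analyzed them in the statistical learning framework, allowing any set of frequencies and any noise of finite variance. Their sample error bound is inversely proportional to the regularization parameter and grows with the energy of the target. They left the joint dependence on the number of data $N$ and of basis functions $E$ for future work. The basic question is how many data are needed to reach the parametric error $\sigma^2E/N$, regardless of the frequencies and of the size of the signal.

The usual answer is $N\gtrsim E\log E$, because matrix concentration then keeps the Gram matrix well conditioned [3]–[5]; see [6] for a survey. This approach cannot give a linear budget. For consecutive frequencies, the largest gap between the inputs drives the smallest normalized eigenvalue to zero when $N/E$ stays bounded. For other bounded orthonormal systems, such as Walsh functions, the logarithm is needed even for identifiability.

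Linear budgets are known under moment-equivalence or small-ball assumptions [7], [8], but the Dirichlet kernel shows that these do not hold uniformly in $E$. They are also known when the inputs can be designed [9], [10]. For uniform inputs and consecutive frequencies, the simulations in [11] indicate that the limiting risk is finite when $E/N$ is small enough.

Our first contribution is to show that a linear number of independent uniform inputs suffices for **every** frequency set, with constants that depend neither on the frequencies nor on the input dimension. We control the distribution of the leverage directly, without bounding the smallest eigenvalue. Our second contribution is a set of sample error bounds that do not deteriorate as the regularization vanishes, under the second-moment assumption of [1].

## II. PROBLEM SET-UP

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathscr X=\mathbb T^d$. The data $(x_t,y_t)_{t=1}^N$ are independent draws from a probability measure $\rho$ on $\mathscr X\times\mathbb R$.

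**Assumption 1.** The input $x$ is uniform on $\mathscr X$, and $\mathbb Ey^2<\infty$. □

The regression function is $f_\rho(x)=\mathbb E[y\mid x]$, and $\sigma_\rho^2=\mathbb E(y-f_\rho(x))^2$. The noise may be unbounded and heteroscedastic. We write $\|\cdot\|_p$ for the norm of $\mathscr L^p(\mathscr X)$.

Fix $Q\subset\mathbb Z^d$ with $|Q|=E$. Let $V$ be the span of $\{e^{2\pi iq\cdot x}\}_{q\in Q}$, and let the vector $\phi(x)$ collect an orthonormal basis of $V$, so that $|\phi(x)|^2=E$. The Gram matrix $\mathbf G=\sum_t\phi(x_t)\phi(x_t)^*$ is almost surely invertible for $N\ge E$. The *leverage* of a point $x$ is

$$K(x)=\phi(x)^*\mathbf G^{-1}\phi(x)=\sup_{0\ne f\in V}\frac{|f(x)|^2}{\sum_t|f(x_t)|^2}.\tag{1}$$

Its law does not depend on $x$, and it decreases when inputs are added. Since $\operatorname{tr}\mathbf G=NE$,

$$\int_{\mathscr X}K(x)\,dx=\operatorname{tr}\mathbf G^{-1}\ge E/N.\tag{2}$$

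For regression we take $Q=-Q$ and a real basis $\phi$. The hypothesis space is $\mathscr H=\{\phi^\top\alpha:\alpha\in\mathbb R^E\}$, with $\|\phi^\top\alpha\|_{\mathscr H}^2=\alpha^\top\Sigma^{-1}\alpha$ for a positive definite matrix $\Sigma$. For $\gamma\ge0$, the estimate and its data-free limit are

$$f_z=\arg\min_{f\in\mathscr H}\frac1N\sum_t(y_t-f(x_t))^2+\gamma\|f\|^2_{\mathscr H},\qquad f_{\mathscr H}=\arg\min_{f\in\mathscr H}\|f-f_\rho\|_2^2+\gamma\|f\|_{\mathscr H}^2 .$$

The *sample error* is $f_z-f_{\mathscr H}$, and the *approximation error* is $f_{\mathscr H}-f_\rho$. The letters $C,c$ denote positive absolute constants, whose values may change between statements and between lines of a proof.

## III. LEVERAGE OF A NEW INPUT

We first bound the logarithm of the leverage. The proof is in Appendix B.

**Proposition 1.** Let $d=1$, let $Q$ be any set of $E$ integers, and let the inputs be independent and uniform. If $N\ge2E$, then

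$$\mathbb E\log\det\mathbf G\ \ge\ \sum_{j=0}^{E-1}\log(N-2j).$$

If $N\ge4E$, then $\mathbb E\log(1+K(x))\le\log4$. □

A risk bound requires the mean of $K$ itself. This is provided by our main result, proven in Appendices C–G.

**Theorem 1.** There are absolute constants $C,c>0$ with the following property. For every $d$, every $Q\subset\mathbb Z^d$ with $|Q|=E$, and $N\ge CE$ independent uniform inputs,

$$\mathbb P\Big(K(x)>s\,\frac EN\Big)\le s^{-cN/E}\qquad\text{for all }s\ge C,\ x\in\mathscr X.\tag{3}$$

Consequently, $(\mathbb EK(x)^r)^{1/r}\le 2CE/N$ for $1\le r\le cN/(2E)$, and

$$\frac EN\le\mathbb E\operatorname{tr}\mathbf G^{-1}\le2C\,\frac EN .$$

□

**Remark 1.** The proof studies the set on which the leverage is very large. By Proposition 1, this set is sparse. If the tail of $K$ were too heavy, some element of $V$ would concentrate on it with exponential accuracy, with non-negligible probability. We show that such an event can be attributed to a small deterministic region, outside which a further sample looks typical. A version of Nazarov's inequality that tolerates a sparse random background then gives a contradiction.

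## IV. SAMPLE ERROR

Set

$$v=\mathbb E(y-f_{\mathscr H}(x))^2=\sigma_\rho^2+\|f_{\mathscr H}-f_\rho\|_2^2 .$$

We also consider an aggregated estimate, in the spirit of median-of-means methods [12]. Compute $f_z$ on three disjoint blocks of $\lfloor N/3\rfloor$ data and take the pointwise median. Let $\hat f$ be the $\mathscr L^2$-projection of this median onto $\mathscr H$. The next result is proven in Appendix H.

**Theorem 2.** There is an absolute constant $C$ such that the following holds under Assumption 1, for every $d$, every $Q=-Q$ with $|Q|=E$, every $\Sigma$ and every $N\ge CE$.

(a) If $f_\rho\in\mathscr H$ and $\gamma=0$, then

$$\sigma_\rho^2\frac EN\le\mathbb E\|f_z-f_\rho\|_2^2\le C\sigma_\rho^2\frac EN .$$

(b) For every $f_\rho$, every $\gamma\ge0$ and $1\le p\le2-CE/N$,

$$\big(\mathbb E\|f_z-f_{\mathscr H}\|_p^p\big)^{1/p}\le C\sqrt{vE/N}.$$

(c) For every $f_\rho$ and every $\gamma\ge0$,

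$$\mathbb E\|\hat f-f_{\mathscr H}\|_2^2\le CvE/N .$$

□

When $\gamma=0$, the function $f_{\mathscr H}$ is the orthogonal projection of $f_\rho$. Part (c) then bounds the overall error:

$$\mathbb E\|\hat f-f_\rho\|_2^2\le\Big(1+C\frac EN\Big)\min_{f\in\mathscr H}\|f-f_\rho\|_2^2+C\sigma_\rho^2\frac EN.\tag{4}$$

## V. DISCUSSION

### A. Comparison with the sample error bound in [1]

Let $\Sigma=I$, $\|f_\rho\|_2\le B_f$ and $\sigma_\rho\le B_\sigma$. With confidence $1-\delta$, Theorem 1 of [1] bounds the sample error by a quantity of order

$$\frac E\gamma\sqrt{\frac{E(B_f^2+B_\sigma^2)}{N\delta}} .$$

By Markov's inequality, Theorem 2(c) gives $C\sqrt{Ev/(N\delta)}$ for $\hat f$, and $v\le B_f^2+B_\sigma^2$. The factor $E/\gamma$ disappears, and the energy of the target is replaced by the approximation error. The bound of [1] has the advantages of explicit constants and of holding for every $N$.

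### B. Comparison with random-design bounds

The sample size $E\log E$ in [3]–[5] is replaced by $E$. This order is optimal, since $N\ge E$ is necessary for identifiability. By [8], the exact minimax risk in the well-specified model with conditional noise variance at most $\sigma^2$ is $\sigma^2\,\mathbb E\operatorname{tr}\mathbf G^{-1}$. Theorem 1 therefore determines this risk up to an absolute factor, for all frequency sets and all $N\ge CE$.

The result depends on more than the boundedness of the basis and its group structure. For all the characters of a finite abelian group of order $E$, the Gram matrix stays singular until every group element has been sampled.

## VI. CONCLUSIONS

With uniform inputs, a constant number of samples per basis function gives the optimal order of variance in trigonometric regression, whatever the frequencies. Two questions remain open here. One is the smallest oversampling ratio that works for all frequency sets. The other is whether Theorem 2(b) holds at $p=2$, which would make the median in (4) unnecessary.

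## REFERENCES

[1] A. Scampicchio, E. Arcari, M. N. Zeilinger, "Error analysis of regularized trigonometric linear regression with unbounded sampling: a statistical learning viewpoint," arXiv:2303.09206, 2023.

[2] M. Lázaro-Gredilla, J. Quiñonero-Candela, C. E. Rasmussen, A. R. Figueiras-Vidal, "Sparse spectrum Gaussian process regression," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] K. Gröchenig, B. M. Pötscher, H. Rauhut, "Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices," preprint, 2007.

[4] A. Cohen, M. A. Davenport, D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[5] D. Hsu, S. M. Kakade, T. Zhang, "Random design analysis of ridge regression," *Found. Comput. Math.*, vol. 14, 2014.

[6] D. Krieg, M. Ullrich, "Approximation of functions: optimal sampling and complexity," arXiv:2602.02066, 2026.

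[7] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[8] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[9] X. Chen, E. Price, "Active regression via linear-sample sparsification," *Proc. COLT*, 2019.

[10] M. Dolbeault, A. Cohen, "Optimal pointwise sampling for $L^2$ approximation," *J. Complexity*, vol. 68, 2022.

[11] A. Nordio, C.-F. Chiasserini, E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," arXiv:0707.0796, 2007.

[12] D. Hsu, S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

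[14] F. L. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," in *Complex Analysis, Operators, and Related Topics*, Birkhäuser, 2000.

[15] A. Borichev, M. Sodin, B. Weiss, "Spectra of stationary processes on $\mathbb Z$," arXiv:1701.03407, 2017.

[16] G. Last, M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] P. Brémaud, *Point Processes and Queues*. Springer, 1981.

[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[19] R. Alweiss, S. Lovett, K. Wu, J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[20] K. Frankston, J. Kahn, B. Narayanan, J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021.

## APPENDIX

Appendix A collects notation and quoted results, and Appendix B proves Proposition 1. Appendices C, D and E contain three lemmas, which are combined in Appendix F. Theorems 1 and 2 are proven in Appendices G and H.

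The thinning inequality in Appendix C is of the type developed in [18]. Fixing a core and applying a second-moment argument to the remainder, as we do in Appendices D and F, is an idea from the theory of spread families [19], [20].

### A. Notation and quoted results

Until the end of Appendix G, let $d=1$. Let $m$ be $E$ times Lebesgue measure on $\mathbb T$. We regard $V$ as a subspace of $\mathscr L^2(m)$, whose norm is denoted by $\|\cdot\|$. Define $v_x\in V$ by $f(x)=\langle f,v_x\rangle$, so that $\|v_x\|=1$. For a finite collection of points $X$ and a measurable set $S$, put

$$G_X=\sum_{x\in X}v_xv_x^*,\qquad M_S=\int_Sv_xv_x^*\,dm,\qquad K_X^\tau(x)=\langle(G_X+\tau)^{-1}v_x,v_x\rangle .$$

Then $M_{\mathbb T}=I$ and $K_X^\tau\le1/\tau$. We write $K_X=\sup_{\tau>0}K_X^\tau$, and $X+x$ for $X$ with the point $x$ added. The symbol $X_n$ denotes $n$ independent uniform points, so that $K=K_{X_N}$.

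For a positive definite operator $A$ on $V$ and $k=\langle A^{-1}v_x,v_x\rangle$, we have

$$k=\sup_{f\neq0}\frac{|f(x)|^2}{\langle Af,f\rangle},\qquad \frac{\det(A+v_xv_x^*)}{\det A}=1+k,\qquad \big((A+v_xv_x^*)^{-1}g\big)(x)=\frac{(A^{-1}g)(x)}{1+k}.\tag{5}$$

For a Poisson process $Y_t$ of intensity $tm$, we use Mecke's formula and the differentiation formula [16]:

$$\mathbb E\sum_{y\in Y_t}\Phi(y,Y_t)=t\int\mathbb E\,\Phi(x,Y_t+x)\,dm,\qquad \frac d{dt}\mathbb E\,\Phi(Y_t)=\int\mathbb E[\Phi(Y_t+x)-\Phi(Y_t)]\,dm .$$

The first holds for $\Phi\ge0$. The second holds when $\Phi$ grows at most linearly in the number of points.

**Theorem 3 (Nazarov).** Let $f$ be a trigonometric polynomial with at most $n$ terms, and let $S\subset\mathbb T$ have Lebesgue measure $|S|>0$.

(i) [13] It holds that $\sup_{\mathbb T}|f|\le(14/|S|)^{n-1}\sup_S|f|$.

(ii) [14]; see also [15, Theorem 10]. If $|S|\ge1/3$, then $\int_{\mathbb T}|f|^2\le e^{Cn(1-|S|)}\int_S|f|^2$. □

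### B. Proof of Proposition 1 and first tail bounds

Order the frequencies as $q_1<\dots<q_E$. For $n\ge j$, let $\ell(n,j)$ be the expected log-determinant of the Gram matrix of the first $j$ monomials at $X_n$, with $\ell(n,0)=0$. It is finite, because the determinant is a nonzero trigonometric polynomial in the inputs. By (5), the increment $k(n,j)=\ell(n+1,j)-\ell(n,j)$ is the expectation of $\log(1+\text{leverage})$ for these $j$ monomials. It is therefore non-increasing in $n$.

Let $n\ge j+1$. Let $p$ be the residual of the least-squares fit of $e^{2\pi iq_jx}$ by the preceding monomials on $X_n$. Let $\tilde p$ be the same residual for $X_{n-1}$. The ratio of the $j$-th to the $(j-1)$-th Gram determinant is $\sum_t|p(x_t)|^2$. Moreover, $p(x_n)=\tilde p(x_n)/(1+\tilde K(x_n))$, where $\tilde K$ is the leverage for $j-1$ monomials and $X_{n-1}$.

Up to a unimodular factor, $\tilde p$ is a *monic* polynomial in $e^{2\pi ix}$. Jensen's formula gives $\int_{\mathbb T}\log|\tilde p|\ge0$. Since $\tilde p$ is independent of $x_n$, it follows that $\mathbb E\log|p(x_n)|\ge-k(n-1,j-1)$. By the arithmetic-geometric mean inequality and exchangeability,

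$$\ell(n,j)-\ell(n,j-1)\ge\log n-2k(n-1,j-1)\ge\log n-k(n-1,j-1)-k(n-2,j-1).$$

Equivalently, $\ell(n,j)\ge\log n+\ell(n-2,j-1)$. Iterating proves the first claim.

In particular, $\ell(3E,E)\ge E\log E$. Hadamard's inequality gives $\ell(4E,E)\le E\log(4E)$. Monotonicity of $k$ then yields $k(N,E)\le\log4$ for $N\ge4E$. ∎

Applying Markov's inequality to eight disjoint blocks, we obtain

$$\mathbb P(K_{X_n}(x)>e^h)\le(2/h)^8\qquad(n\ge32E,\ h>0).\tag{6}$$

The next lemma handles extremely large values.

**Lemma 1.** For $s>0$, $\ \mathbb P(K_{X_{2E}}(0)>s)\le C^Es^{-1/2}$. □

*Proof.* Choose the $E$ sample points whose interpolation determinant has the largest modulus. By Cramer's rule, their Lagrange functions $l_i\in V$ satisfy $|l_i|\le1$ on the whole sample. Also, $K_{X_{2E}}(0)\le\sum_i|l_i(0)|^2$. On the event in question, some $l_i$ therefore has $|l_i(0)|^2>s/E$.

Now fix the $E$ indices and $i$, and condition on those $E$ points. If $|l_i(0)|^2>s/E$, Theorem 3(i) shows that the Lebesgue measure $\mu$ of $\{|l_i|\le1\}$ satisfies $\mu^E\le14^E\sqrt{E/s}$. The other $E$ points all fall in this set with probability $\mu^E$. Sum over at most $4^EE$ choices. ∎

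Since $\tau K_X^\tau\le1$, Lemma 1 provides an absolute constant $C_0\ge1$ such that

$$\tau\,\mathbb EK^\tau_{X_{2E}}(0)\le\tau^{1/2}+C^E\tau^{1/4}\le2\tau^{1/8}\qquad\text{if }\tau=e^{-16H},\ H\ge C_0E.\tag{7}$$

### C. Exponential moments of the high-leverage set

In Appendices C and F we assume

$$H_0\le H\le C_0E,\qquad L=e^H,\qquad\tau=L^{-16},$$

where $H_0$ is a large absolute constant. In this range $e^{-cE}\le CH^{-8}$. Suppose that a uniform sample $X$ has an independent random size, which is at least $32E$ with probability at least $1-e^{-cE}$. Then (6) gives

$$\mathbb P(K_X(x)>\sqrt L)\le CH^{-8}.\tag{8}$$

Define $B(X)=\{x:K_X^\tau(x)>L^2\}$.

**Lemma 2.** For every $\Lambda>0$ there is an integer $C_\Lambda$, depending only on $\Lambda$, such that for $n\ge C_\Lambda E$ and every measurable set $U$,

$$\mathbb E\exp\big(\Lambda\,m(B(X_n)\cap U)\big)\le\exp\big(C_\Lambda H^{-8}m(U)\big).$$

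□

*Proof. Step 1: thinning.* Let $\Delta$ be a function of finite collections with $0\le\Delta(X)-\Delta(X+x)\le1$. Let $X_n^\circ$ retain each point of $X_n$ independently with probability $1/2$. We claim that

$$\mathbb Ee^{\Delta(X_n)}\le e^{\mathbb E\Delta(X_n^\circ)}.\tag{9}$$

We use induction on $n$, the case $n=0$ being trivial. Put $g_0=\mathbb E\Delta(X_{n-1}^\circ)$ and $g(x)=\mathbb E\Delta(X_{n-1}^\circ+x)$. The induction hypothesis, applied to $\Delta(\cdot+x)$, bounds the left side of (9) by $\mathbb Ee^{g(x_n)}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, this is at most $\exp(\frac12g_0+\frac12\mathbb Eg(x_n))$, which is the right side.

*Step 2: a potential.* Let $Z$ be a Poisson process of intensity $m$ on $U$, and set

$$\Delta_Z(X)=\frac1{17H}\log\frac{\det(G_X+\tau+G_Z/L)}{\det(G_X+\tau)},\qquad\Delta(X)=\mathbb E_Z\Delta_Z(X)\ge0.$$

Let $\tilde K(x)=\langle(G_X+\tau+G_Z/L)^{-1}v_x,v_x\rangle$. By (5),

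$$\Delta_Z(X)-\Delta_Z(X+x)=\frac1{17H}\log\frac{1+K_X^\tau(x)}{1+\tilde K(x)},\qquad \Delta_{Z+x}(X)-\Delta_Z(X)=\frac{\log(1+\tilde K(x)/L)}{17H}.$$

Both quantities lie in $[0,1]$. Their sum is at least $\frac1{17H}\log\frac{1+K_X^\tau(x)}L$, which exceeds $1/17$ on $B(X)$. The second quantity decreases as $Z$ grows, so

$$\sum_{z\in Z}(\Delta_Z-\Delta_{Z-z})\le\Delta_Z\le\sum_{z\in Z}\Delta_{\{z\}}.\tag{10}$$

Integrate the sum of the two quantities over $U$ and average over $Z$. Mecke's formula and the first inequality in (10) give

$$\tfrac1{17}m(B(X)\cap U)\le\Gamma(X)+\Delta(X),\qquad\Gamma(X):=\int_{\mathbb T}[\Delta(X)-\Delta(X+x)]\,dm.\tag{11}$$

*Step 3: adding points.* Let $n=128E$ and $\bar\Gamma=E^{-1}\sum_{i=n}^{n+E-1}\Gamma(X_i)$. As in Step 1,

$$\mathbb E[e^{\Delta(X_{i+1})}\mid X_i]\le\exp\big(\Delta(X_i)-\Gamma(X_i)/(2E)\big).$$

Iterating and using $\Delta\ge0$, we get $\mathbb E[e^{\bar\Gamma/2}\mid X_n]\le e^{\Delta(X_n)}$.

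By (11) and monotonicity, $b=m(B(X_{n+E})\cap U)$ satisfies $b\le17(\bar\Gamma+\Delta(X_n))$. Hence $\mathbb E[e^{b/34}\mid X_n]\le e^{3\Delta(X_n)/2}$. Jensen's inequality and (9) yield

$$\mathbb Ee^{b/51}\le e^{\mathbb E\Delta(X_n^\circ)}.$$

By the second inequality in (10) and by (8),

$$\mathbb E\Delta(X_n^\circ)\le m(U)\big[L^{-1/2}+\mathbb P(K_{X_n^\circ}(0)>\sqrt L)\big]\le CH^{-8}m(U).$$

Finally, take $\lceil51\Lambda\rceil$ independent blocks of $129E$ points. The set $B$ of their union is contained in that of each block. Multiplying the bounds for the blocks proves the lemma. ∎

### D. A second-moment lemma

Set $\lambda=256$. Let $Y$ be a Poisson process on $\mathbb T\times[0,\lambda]$ of intensity $dm\,dt$. We call the second coordinate time and use the same letter $Y$ for the collection of positions. The points with time at most $t$ form $Y_t$. An event is *decreasing* if it is preserved when points are removed.

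**Lemma 3.** Let $H\ge1$ and $0\le F\le H$, and let $\omega$ have law $\pi$. For each $\omega$, let $\mathcal E_\omega$ be a decreasing event with $\mathbb P(\mathcal E_\omega)\ge e^{-F}$, depending only on the positions of the points of $Y$ in a set $B_\omega$. Assume that these objects are jointly measurable, and that

$$\mathbb E_\pi\exp\big(3\lambda\,m(B_\omega\cap S)\big)\le2e^{m(S)/H}\qquad\text{for all measurable }S.\tag{12}$$

Define $\nu$ by drawing $\omega$ from $\pi$, and then $Y$ from $\mathbb P(\cdot\mid\mathcal E_\omega)$. Then every event $\mathcal F$ satisfies

$$\nu(Y\in\mathcal F)\le\sqrt{2\,\mathbb P(Y\in\mathcal F)}.$$

□

*Proof.* Every measurable $w:\mathbb T\to[0,1]$ is a weak-* limit of a sequence of indicator functions. By bounded convergence, (12) extends to

$$\mathbb E_\pi\exp\Big(3\lambda\int_{B_\omega}w\,dm\Big)\le2\exp\Big(\frac1H\int w\,dm\Big).\tag{13}$$

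For a bounded predictable function $a_t(x)\ge-1$, set

$$\mathcal M(a)=\exp\Big(-\iint a\,dm\,dt\Big)\prod_{(x,t)\in Y}(1+a_t(x)).$$

This is the terminal value of the usual exponential martingale, so $\mathbb E\mathcal M(a)=1$ [17].

Fix $\omega$, and let $p_\omega=1_{\mathcal E_\omega}/\mathbb P(\mathcal E_\omega)$. Let $u_t(X)$ be the probability that $X$, together with a Poisson process of intensity $(\lambda-t)m$, belongs to $\mathcal E_\omega$. Define

$$h_t(x)=1-\frac{u_t(Y_{t-}+x)}{u_t(Y_{t-})},$$

with $h=0$ if the denominator vanishes. Since the event is decreasing, $0\le h\le1$. We have $\partial_tu_t(X)=\int[u_t(X)-u_t(X+x)]\,dm$. Following $u_t(Y_t)$ between and across its jumps therefore gives $p_\omega=\mathcal M(-h)$.

From $\sqrt{1-h}\le1-h/2-h^2/8$ we get $\sqrt{p_\omega}\,e^{\iint h^2/8}\le\mathcal M(\sqrt{1-h}-1)$. Since $p_\omega\le e^F$,

$$\mathbb E\big[p_\omega e^{\iint h^2/8}\big]\le e^{F/2}.\tag{14}$$

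For a fixed set $S$, factor $p_\omega=\mathcal M_S\mathcal M_{S^c}$, where $\mathcal M_S=\mathcal M(-h1_S)$. Given all points in $S$ and their times, $\mathcal M_{S^c}$ has mean one. The conditional Cauchy–Schwarz inequality thus gives

$$\mathbb E\big(\mathbb E[p_\omega\mid Y\cap S]^2\big)\le\mathbb E[p_\omega\mathcal M_S].$$

Next, $p_\omega\mathcal M_S^2=\mathcal M(a)\exp\iint_S(3h^2-h^3)$, where $a=(1-h)^3-1$ on $S$ and $a=-h$ elsewhere. A second application of Cauchy–Schwarz yields

$$\mathbb E\big(\mathbb E[p_\omega\mid Y\cap S]^2\big)\le\Big(\mathbb E\big[p_\omega e^{3\iint_Sh^2}\big]\Big)^{1/2}.\tag{15}$$

The density of $Y$ under $\nu$ is $\bar p=\mathbb E_\pi p_\omega$. Let $\omega'$ be an independent copy of $\omega$. The variables $p_\omega$ and $p_{\omega'}$ are conditionally independent given the points in $S=B_\omega\cap B_{\omega'}$. Using $ab\le(a^2+b^2)/2$, symmetry, (15) and Jensen's inequality, we obtain

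$$(\mathbb E\bar p^2)^2\le\mathbb E_\omega\,\mathbb E\Big[p_\omega\,\mathbb E_{\omega'}\exp\Big(3\iint_{B_{\omega'}}h^2\Big)\Big].$$

Apply (13) with $w=\lambda^{-1}\int_0^\lambda h_t^2\,dt$, which does not depend on $\omega'$. By (14) and Jensen's inequality, the right side is at most $2e^{4F/(\lambda H)}\le4$. Hence $\mathbb E\bar p^2\le2$, and Cauchy–Schwarz concludes the proof. ∎

### E. Nazarov's inequality with a random background

In the next lemma, the measure of the random set $W$ may be proportional to $E$, yet it does not enter the exponent.

**Lemma 4.** There is an absolute constant $C_*$ with the following property. Let $H,u\ge1$, and let $U$ be a fixed set with $m(U)\le u$. Let $W$ be a random measurable set with translation-invariant law and $\mathbb P(x\in W)=\beta$.

Then there are a deterministic set $U'\supset U$ with $m(U')\le2u$, and an event determined by $W$ of probability at least $1-C_*uH\beta$, on which the following holds. Whenever sets $S,R$ and a number $s$ satisfy

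$$S\subset U\cup W\cup R,\qquad m(R)\le\frac1{512H},\qquad m(S\cap U')\le s\le\frac E2-1,$$

every $f\in V$ satisfies

$$|f(0)|^2\le C_*He^{C_*s}\Big(\int_{S^c}|f|^2dm+e^{-H}\|f\|^2\Big).\tag{16}$$

□

*Proof.* Put $\eta=e^{-H}$ and $\ell=\log(1+1/\eta)\le2H$.

*Step 1: enlarging the sets and the spectrum.* Consider $Q'\supset Q$ with $|Q'|\le2E$, keeping the measure $m$ unchanged. In this proof, $v_x$ and $M_D$ refer to $Q'$, so that $\|v_x\|^2\le2$. Let $P$ be the projection of $\mathscr L^2(m)$ onto the frequencies in $Q'$. Define

$$T=1+\eta-P,\qquad\|g\|_T^2=\langle Tg,g\rangle=\|(I-P)g\|^2+\eta\|g\|^2,$$

and let $T_D$ be the compression of $T$ to $\mathscr L^2(D)$. With $e_q=E^{-1/2}e^{2\pi iqx}$, set

$$\Psi(Q',D)=-\log\det\Big(I-\frac{M_D}{1+\eta}\Big),$$

$$k_D(x)=\langle(1+\eta-M_D)^{-1}v_x,v_x\rangle,\qquad\kappa_D(q)=\langle T_D^{-1}1_De_q,1_De_q\rangle .$$

The function $\Psi$ has three properties.

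- Since $0\le M_D\le I$, convexity gives $0\le\Psi\le\ell\operatorname{tr}M_D\le2\ell\,m(D)$.
- Adding a disjoint set $D_1$ to $D$ increases $\Psi$ by at least $\int_{D_1}k_D\,dm$, by convexity of $-\log\det$.
- Adding a frequency $q\notin Q'$ increases $\Psi$ by $-\log(1-\kappa_D(q))\ge\kappa_D(q)$. Indeed, $M_D$ has the same nonzero eigenvalues as $1_DP1_D$, which undergoes a rank-one update.

To *close* a set, iterate $D\mapsto D\cup\{k_D>8\ell\}$ and take the union of the iterates. The resulting set satisfies $k_D\le8\ell$ outside $D$.

Start from $(Q,U)$ and close the set. While some $q\notin Q'$ has $\kappa_D(q)>8\ell u/E$, add that frequency and close the set again. As long as $|Q'|\le2E$, the current pair $(Q',U')$ satisfies

$$8\ell\,\big(m(U')-m(U)\big)+8\ell u\,\frac{|Q'|-E}E\le\Psi(Q',U')\le2\ell\,m(U').$$

This forces $m(U')\le\frac43m(U)$ and $|Q'|\le\frac54E$. One more frequency therefore cannot violate $|Q'|\le2E$, and the procedure stops. At the end,

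$$k_{U'}\le8\ell\ \text{ outside }U',\qquad\kappa_{U'}(q)\le8\ell u/E\ \text{ for }q\notin Q'.$$

Fix this deterministic $Q'$, and let $W'$ be obtained by closing $W$. The same calculation gives $m(W')\le\frac43m(W)$. Closing commutes with translations, so $W'$ has a translation-invariant law and $\mathbb P(x\in W')\le2\beta$.

For $g\in\mathscr L^2(D)$, Cauchy–Schwarz gives

$$|Pg(x)|^2\le k_D^\circ(x)\|g\|_T^2,\qquad k_D^\circ(x):=\langle M_D(1+\eta-M_D)^{-1}v_x,v_x\rangle\le k_D(x).\tag{17}$$

Moreover, $\int_{D^c}k_D^\circ\,dm=\operatorname{tr}[(I-M_D)M_D(1+\eta-M_D)^{-1}]\le2m(D)$.

*Step 2: the good event.* Let $\Pi$ be the spectral projection of $1_{W'}P1_{W'}$ for eigenvalues above $1/2$. Let $\tilde\Pi$ be the orthogonal projection onto $(I-P)\operatorname{ran}\Pi$. Both have rank at most $4m(W')$, and hence expected rank at most $8\beta E$.

By translation invariance, $\mathbb E\Pi$ and $\mathbb E\tilde\Pi$ are diagonal in the basis $(e_q)$. The diagonal of $\mathbb E\tilde\Pi$ vanishes on $Q'$. Therefore the variables

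$$a_1=\int_{W'\setminus U'}k_{U'}^\circ\,dm,\qquad a_2=\operatorname{tr}(1_{U'}\Pi),\qquad a_3=\operatorname{tr}\big(T_{U'}^{-1}1_{U'}\tilde\Pi1_{U'}\big)$$

satisfy $\mathbb Ea_1\le8u\beta$, $\mathbb Ea_2\le16u\beta$ and $\mathbb Ea_3\le64\ell u\beta$. By Markov's inequality, with probability at least $1-CuH\beta$,

$$a_1,a_2,a_3\le\tfrac1{200},\qquad m(U'\cap W')\le1,\qquad0\notin W'.$$

We work on this event.

*Step 3: an almost orthogonal decomposition.* Let $\Theta^2$ be the bracket in (16), and let $g=1_Sf$. Since $Pf=f$, we have $\|g\|_T\le\Theta$. Write $g=g_1+g_2+g_3$ as follows.

- The function $g_1\in\mathscr L^2(U')$ is $g1_{U'\setminus W'}$ minus its $T$-orthogonal projection onto $\mathscr L^2(U'\cap W')$. Thus $Tg_1=0$ on $U'\cap W'$.
- The function $g_3$ is the restriction of $g$ to $(U'\cup W')^c$. It is supported in $R$.
- The remainder $g_2$ belongs to $\mathscr L^2(W')$.

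Since $\|Pg_3\|^2\le2m(R)\|g_3\|^2$, we have $\|g_3\|^2\le2\|g_3\|_T^2$. For $i=1,2$, the supports of $g_i$ and $g_3$ are disjoint. As $U'$ and $W'$ have been closed, (17) gives

$$|\langle Tg_i,g_3\rangle|=|\langle Pg_i,g_3\rangle|\le4\sqrt{\ell\,m(R)}\,\|g_i\|_T\|g_3\|_T\le\tfrac14\|g_i\|_T\|g_3\|_T .$$

Split $g_2=g_++g_-$, with $g_+=\Pi g_2$. Both parts belong to $\mathscr L^2(W')$ and are $T$-orthogonal, and $\|g_-\|^2\le2\|g_2\|_T^2$. Now

$$\langle Tg_1,g_2\rangle=-\int_{W'\setminus U'}(Pg_1)\,\overline{g_-}\,dm+\eta\langle g_1,1_{U'}\Pi g_+\rangle+\langle\tilde\Pi g_1,(I-P)g_+\rangle .$$

Bounding the three terms in order,

$$|\langle Tg_1,g_2\rangle|\le(\sqrt{2a_1}+\sqrt{a_2}+\sqrt{a_3})\,\|g_1\|_T\|g_2\|_T\le\tfrac14\|g_1\|_T\|g_2\|_T .$$

It follows that $\sum_i\|g_i\|_T^2\le2\|g\|_T^2\le2\Theta^2$.

*Step 4: evaluation at zero.* We have $f=P(1_{S^c}f)+Pg_1+Pg_2+Pg_3$. At $0$, the first and last terms have modulus at most $C\Theta$. Since $0\notin W'$, (17) gives $|Pg_2(0)|^2\le16\ell\Theta^2$.

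The function $g_1$ is supported in $(S\cap U')\cup(U'\cap W')$, a set of Lebesgue measure at most $(s+1)/E\le1/2$. Outside this set, $Pg_1=-(I-P)g_1$. Theorem 3(ii), with $n=2E$, yields

$$|Pg_1(0)|^2\le2\|Pg_1\|^2\le2e^{C(s+1)}\|g_1\|_T^2\le4e^{C(s+1)}\Theta^2 .$$

Adding the four bounds proves (16). ∎

### F. The regularized leverage

**Proposition 2.** There is an absolute integer $C_1$ such that

$$\tau\,\mathbb EK_{X_n}^\tau(0)\le C\tau^c\qquad\text{for all }n\ge C_1E,\ 0<\tau\le1.$$

□

*Proof.* Write $\tau=e^{-16H}$. The case $H\le H_0$ is trivial, and $H\ge C_0E$ is covered by (7). In the remaining range we use the notation of Appendix C. Put

$$F=\varepsilon H,\qquad\varepsilon=\min\Big\{\frac1{4C_0},\frac1{2C_*+2}\Big\}.$$

Let $\omega$ be a uniform sample of size $C_{6\lambda}E$, with $C_{6\lambda}$ from Lemma 2, and let $B=B(\omega)$. Let $Y$ be an independent Poisson process as in Appendix D. We shall prove that

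$$\tau\,\mathbb EK^\tau_{\omega+Y}(0)\le4e^{-F}.\tag{18}$$

This suffices, because $Y$ has at most $2\lambda E$ points with probability at least $1/2$. Suppose that (18) fails. Below, $o(1)$ denotes a quantity tending to zero as $H\to\infty$, uniformly in $E$ and $Q$.

*Step 1: a concentrated function.* We begin with a general observation. Let $A=A_0+G_{Y\cap D}$, where the positive definite operator $A_0$ and the set $D$ are fixed. Put $J(x)=\langle A^{-1}v_x,v_x\rangle$ and $f_Y=A^{-1}v_0/\sqrt{J(0)}$. Then $\langle Af_Y,f_Y\rangle=1$ and $|f_Y(0)|^2=J(0)$. By (5) and the monotonicity of $J(0)$, we have $|f_Y(x)|/(1+J(x))\le|f_{Y+x}(x)|$ for $x\in D$. Mecke's formula gives

$$\lambda\,\mathbb E\int_D\frac{|f_Y|^2}{(1+J)^2}\,dm\le\mathbb E\sum_{y\in Y\cap D}|f_Y(y)|^2\le1.\tag{19}$$

Apply this conditionally on $\omega$, with $A=G_{\omega+Y}+\tau$. Outside $B$ we have $J\le L^2$. Hence $\int_{B^c}|f_Y|^2dm\le L^5$, except with probability at most $1/L$. Since (18) fails, we also have $\tau|f_Y(0)|^2\ge e^{-F}$ with probability at least $3e^{-F}$.

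Next let $\tau'=L^{-11}$, and define

$$A'=M_{B^c}+G_{Y\cap B}+\tau',\qquad J'(x)=\langle A'^{-1}v_x,v_x\rangle,\qquad S(\omega,Y)=B\cap\{J'>L^4\}.$$

When the two preceding events hold, $\langle A'f_Y,f_Y\rangle\le2L^5$, and therefore $\tau'J'(0)\ge e^{-F}/2$.

The function $g=\sqrt{\tau'/J'(0)}\,A'^{-1}v_0$ satisfies $\|g\|\le1$, $|g(0)|^2=\tau'J'(0)$ and $\int_{B^c}|g|^2dm\le\tau'$. By (19) applied to $A'$,

$$\mathbb E\int_{B\setminus S(\omega,Y)}|g|^2dm\le L^{-3}.$$

Let $\mathcal E_\omega$ be the event that some $g\in V$ satisfies

$$\|g\|\le1,\qquad|g(0)|^2\ge\tfrac12e^{-F},\qquad\int_{S(\omega,Y)^c}|g|^2dm\le L^{-1}.\tag{20}$$

We have shown that its total probability is at least $3e^{-F}-2/L\ge2e^{-F}$. Consequently, the set $\Omega=\{\omega:\mathbb P_Y(\mathcal E_\omega)\ge e^{-F}\}$ has probability at least $e^{-F}$. Each event $\mathcal E_\omega$ is decreasing and depends only on $Y\cap B$.

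*Step 2: a deterministic region.* For measurable $U$, let

$$\Xi(U)=\mathbb E\big[1_\Omega\,e^{3\lambda m(B\cap U)}\big].$$

By Lemma 2, $e^{-F}\le\Xi(U)\le e^{m(U)/(2H)}$. Choose $U$ so that $\Xi(U)e^{-m(U)/H}$ is at least half of its supremum. Comparison with the empty set gives $m(U)\le2H(F+1)\le H^2$.

Let $\pi$ be the law of $\omega$ with density $1_\Omega e^{3\lambda m(B\cap U)}/\Xi(U)$. For every measurable $D$,

$$\mathbb E_\pi e^{3\lambda m((B\setminus U)\cap D)}=\frac{\Xi(U\cup D)}{\Xi(U)}\le2e^{m(D)/H}.$$

The event $\{Y\setminus U\in\mathcal E_\omega\}$ is decreasing, contains $\mathcal E_\omega$, and depends only on the points in $B\setminus U$. Lemma 3 therefore gives a law $\nu$ of $(\omega,Y)$, with $\omega$-marginal $\pi$, such that

$$Y\setminus U\in\mathcal E_\omega\quad\nu\text{-a.s.},\qquad\nu(Y\in\mathcal F)\le\sqrt{2\,\mathbb P(Y\in\mathcal F)}\quad\text{for all }\mathcal F.\tag{21}$$

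Also, for each deterministic $U'\supset U$ with $m(U')\le H^7$, Lemma 2 gives

$$\pi\big(m(B\cap U')>F\big)\le e^{F-3\lambda F}\,\mathbb Ee^{6\lambda m(B\cap U')}=o(1).\tag{22}$$

*Step 3: returning to the sample $Y\setminus U$.* Under $\nu$, condition on $\omega$ and $Y\cap B$. Choose measurably a function $g$ satisfying (20) with $Y\setminus U$ in place of $Y$. The points of $Y$ outside $B$ still form a Poisson process.

For $x\in S(\omega,Y\setminus U)$, there is $f\in V$ with $|f(x)|^2>L^4$ and $\langle A'f,f\rangle=1$, where $A'$ is now built from $Y\setminus U$. The conditional mean of $\langle(G_{Y\setminus U}+\tau')f,f\rangle$ is at most $1+\lambda$. Thus $x$ belongs to

$$S'=B\cap\{K^{\tau'}_{Y\setminus U}>L^2\},$$

except with conditional probability at most $(1+\lambda)L^{-2}$. Integrate this bound against $|g|^2$ and apply Markov's inequality. With $\nu$-probability $1-o(1)$,

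$$\int_{(S')^c}|g|^2dm\le2/L.\tag{23}$$

*Step 4: the effect of erasing $U$.* In this step $Y$ has its original Poisson law. The function

$$\psi(t)=\mathbb E\log\frac{\det(G_{Y_t}+\tau')}{\det(G_{Y_t\setminus U}+\tau')}$$

is nonnegative, and $\psi(0)=0$. By (5), $\psi'(t)\le12H\,m(U)-r(t)$, where

$$r(t)=\mathbb E\int_{U^c}\log\frac{1+K^{\tau'}_{Y_t\setminus U}}{1+K^{\tau'}_{Y_t}}\,dm\ge0 .$$

Integrating over $[0,\lambda/2]$ shows that $r(t)\le24H\,m(U)$ for some $t\in[\lambda/4,\lambda/2]$. Let $Y^1$ and $Y^2$ be the independent parts of $Y$ with times in $[0,t]$ and $(\lambda/2,\lambda/2+t]$. Define

$$W_i=\{K^{\tau'}_{Y^i}>L\},\qquad D_i=U\cup\big(\{K^{\tau'}_{Y^i\setminus U}>L^2\}\setminus W_i\big).$$

The sets $W_i$ have translation-invariant laws, and $\mathbb P(x\in W_i)\le CH^{-8}$ by (8). On $D_1\setminus U$, the integrand of $r(t)$ is at least $H/2$. Hence $\mathbb Em(D_i)\le49H^2$. By monotonicity, $S'\subset(W_1\cup D_1)\cap(W_2\cup D_2)$.

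Let $U_1=\{x:\mathbb P(x\in D_1)>H^{-4}\}$. This deterministic set contains $U$, and $m(U_1)\le49H^6$. We obtain

$$S'\subset U_1\cup W_1\cup R,\qquad R=(D_1\cap W_2)\cup\big((D_1\cap D_2)\setminus U_1\big).$$

By independence, $\mathbb Em(R)\le49H^2(CH^{-8}+H^{-4})\le CH^{-2}$.

*Step 5: contradiction.* Apply Lemma 4 to $U_1$ and $W_1$ with $u=49H^6$, and let $U'$ be the resulting set. Under $\mathbb P$, the good event of that lemma and the event $m(R)\le1/(512H)$ both have probability at least $1-C/H$. They depend only on $Y$, so by (21) they have $\nu$-probability $1-o(1)$. Since $S'\subset B$, (22) shows that $m(S'\cap U')\le F$ with $\nu$-probability $1-o(1)$.

For large $H_0$, these three events and (23) occur together. Moreover, $F\le E/4\le E/2-1$, because $E\ge H_0/C_0$. Applying (16) to $g$ and $S'$ gives

$$\tfrac12e^{-F}\le3C_*He^{C_*F-H}.$$

Since $(C_*+1)F\le H/2$, this is false for large $H_0$. Hence (18) holds. ∎

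### G. Proof of Theorem 1

*Removing the regularization.* For $n\ge C_1E$ and $0<\tau\le1$, Proposition 2 and translation invariance give

$$\psi_n:=\mathbb E\log\det(I+\tau G_{X_n}^{-1})=E\int_0^\tau\mathbb EK^s_{X_n}(0)\,ds\le CE\tau^c .$$

By (5),

$$\psi_n-\psi_{n+1}=\mathbb E\log\frac{1+K_{X_n}(0)}{1+K^\tau_{X_n}(0)} .$$

This difference is therefore at most $C\tau^c$ for some $n\in[C_1E,(C_1+1)E)$. The logarithm is nonnegative, and it exceeds $1$ when $K_{X_n}(0)>6/\tau$. With $n_0=(C_1+1)E$, Markov's inequality and monotonicity yield

$$\mathbb P(K_{X_{n_0}}(0)>s)\le Cs^{-c}\qquad(s>0).$$

*Combining blocks.* Split $X_N$ into $b=\lfloor N/n_0\rfloor$ disjoint blocks of size $n_0$. The quantity $1/K_X(0)=\min\{\sum_{x\in X}|f(x)|^2:f(0)=1\}$ is superadditive in $X$. If $K_{X_N}(0)>2s/b$, then at least half of the blocks have leverage above $s$. For large $s$ it follows that

$$\mathbb P(K_{X_N}(0)>2s/b)\le2^b(Cs^{-c})^{b/2}.$$

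Since $b$ is comparable to $N/E$, this is (3) after adjusting the constants.

*Higher dimension.* Let $a_n=(1,n,\dots,n^{d-1})$. For large $n$, the map $q\mapsto q\cdot a_n$ is injective on $Q$. The one-dimensional result therefore applies to inputs $ta_n\in\mathbb T^d$, with $t$ uniform on $\mathbb T$. Their law converges weakly to the uniform law on $\mathbb T^d$, as one sees from its Fourier coefficients.

The leverage at $0$ is a supremum over $\tau>0$ of continuous functions of the inputs. The event in (3) is thus open, and the Portmanteau theorem transfers the bound to the limit.

The moment bounds follow by integrating (3). The bounds on the trace then follow from (2). ∎

### H. Proof of Theorem 2

Write $\phi_t=\phi(x_t)$.

(a) Let $\sigma^2(x)$ be the conditional noise variance. Given the inputs, the noises are independent and centered, so

$$\mathbb E\|f_z-f_\rho\|_2^2=\sum_t\mathbb E\big[\sigma^2(x_t)\,|\mathbf G^{-1}\phi_t|^2\big].$$

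Translations act on $\phi$ by orthogonal matrices. Hence $\mathbb E[|\mathbf G^{-1}\phi_t|^2\mid x_t]$ is constant, and the sum equals $\sigma_\rho^2\,\mathbb E\operatorname{tr}\mathbf G^{-1}$. Theorem 1 gives the claim.

(b) Put $\xi_t=y_t-f_{\mathscr H}(x_t)$, so that $\mathbb E\xi_t^2=v$. Define

$$A=\mathbf G+N\gamma\Sigma^{-1},\qquad\zeta=\sum_{t=1}^N(\xi_t\phi_t-\mathbb E\xi_t\phi_t).$$

The normal equations for $f_z$ and $f_{\mathscr H}$ give $g:=f_z-f_{\mathscr H}=\phi^\top A^{-1}\zeta$. Let

$$\mathcal J=\mathbb E\,\zeta^\top A^{-1}\zeta,\qquad\mathcal D(x)=\mathbb E\frac{g(x)^2}{(1+K(x))^2},\qquad\mathcal D=\int_{\mathscr X}\mathcal D(x)\,dx .$$

The number $\mathcal J$ is finite. This is clear for $\gamma>0$. For $\gamma=0$ we have $\mathbb E\xi_t\phi_t=0$, and so $\zeta^\top A^{-1}\zeta\le\sum_t\xi_t^2$.

Split the data into two halves, and write $\zeta=\zeta_1+\zeta_2$ accordingly. The leverage $K$ is at most the leverage of either half, which is independent of the other half. By Theorem 1,

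$$\mathbb E\int(\phi^\top\zeta)^2(1+K)^2dx\le C\big(\mathbb E|\zeta_1|^2+\mathbb E|\zeta_2|^2\big)\le CNEv .$$

Since $\mathcal J=\mathbb E\int(\phi^\top\zeta)\,g\,dx$, Cauchy–Schwarz gives

$$\mathcal J\le C\sqrt{NEv\,\mathcal D}.\tag{24}$$

Now add an independent observation $(x_0,y_0)$. Let $A_+=A+\phi_0\phi_0^\top$, $\zeta_+=\zeta+\xi_0\phi_0$ and $g_+=\phi^\top A_+^{-1}\zeta_+$. These objects are symmetric in the $N+1$ observations. Therefore

$$(N+1)\,\mathbb Eg_+(x_0)^2=\mathbb E\sum_{t=0}^Ng_+(x_t)^2\le\mathbb E\,\zeta_+^\top A_+^{-1}\zeta_+\le2\mathcal J+2v .$$

With $k=\phi_0^\top A^{-1}\phi_0\le K(x_0)$, we have $g_+(x_0)=(g(x_0)+k\xi_0)/(1+k)$. It follows that

$$\mathcal D\le2\,\mathbb Eg_+(x_0)^2+2\,\mathbb E[K(x_0)\xi_0^2]\le\frac{4\mathcal J}N+Cv\frac EN<\infty .$$

Together with (24), this gives $\mathcal D\le CvE/N$.

Let $r=2p/(2-p)$. Hölder's inequality on the product of $\mathscr X$ and the probability space yields

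$$(\mathbb E\|g\|_p^p)^{1/p}\le\mathcal D^{1/2}\big(\mathbb E(1+K(0))^r\big)^{1/r}.$$

For $p\le2-CE/N$ with $C$ large, Theorem 1 bounds the last factor by an absolute constant.

(c) Apply part (b) to each block. By Hölder's inequality and Theorem 1,

$$\mathbb E|g(x)|^{4/3}\le\mathcal D(x)^{2/3}\big(\mathbb E(1+K(x))^4\big)^{1/3}\le C\,\mathcal D(x)^{2/3}.$$

The median $\bar g(x)$ of the three independent errors can exceed $s$ in modulus only if two of them do. Hence

$$\mathbb P(|\bar g(x)|>s)\le C\big(\mathcal D(x)/s^2\big)^{4/3}.$$

Integrating in $s$ gives $\mathbb E\bar g(x)^2\le C\mathcal D(x)$, and so $\mathbb E\|\bar g\|_2^2\le CvE/N$. Finally, $\hat f-f_{\mathscr H}$ is the orthogonal projection of $\bar g$ onto $\mathscr H$, which does not increase the norm. ∎
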